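# The Worst-Case Size of Sanitization without Side Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A database is sanitized before its release so that sensitive itemsets can no longer be mined from it. Ideally there are no side effects: the other frequent itemsets stay frequent, and the infrequent ones stay infrequent. Deleting items cannot always achieve this. It becomes possible if the owner may publish an arbitrary database together with a new support threshold.

This paper determines how many transactions such a release needs in the worst case. Suppose that the source has $n$ transactions and that the sensitive itemsets form a fixed family with $b\ge2$ minimal hitting sets. We find the size within a polynomial factor for every threshold. At the worst threshold it is $(1+(b-1)b^{-b/(b-1)})^n$ up to such a factor, which is $(5/4)^n$ for one sensitive pair of items. For an explicit family of source databases we also find the asymptotic trade-off between size and side effects. On that family, no release of subexponential size does asymptotically better than removing a hitting set of items from every transaction. All bounds are unconditional.

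## 1 Introduction

The owner of a transaction database may wish to share it while keeping some of its association rules private. Atallah, Bertino, Elmagarmid, Ibrahim and Verykios [1] proposed to make the corresponding itemsets infrequent while keeping the remaining frequent itemsets frequent. They considered three ways of doing so: removing items from the whole database, deleting transactions, and deleting items from individual transactions. Under each of these the two goals may conflict, and minimizing the conflict is NP-hard.

It is natural to continue this sequence to its end, and to let the owner insert items, invent transactions and announce a different threshold. The conflict then disappears, since one can publish each maximal non-sensitive frequent itemset as a transaction and use threshold one. Such a list may be enormous. On the other hand, the source database already represents almost the desired family of itemsets, and one might expect that removing a single rule enlarges it only modestly.

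In this paper we show that this expectation fails. Consider one sensitive pair and a source with $n$ transactions. The worst-case number of transactions in a release without side effects is

- exactly $n(n-1)$ at threshold 2;
- $\Theta(n^{\lfloor t/2\rfloor+1})$ at a fixed threshold $t$;
- $(5/4)^n$, up to a polynomial factor, at the worst threshold, which is 40%.

For instance, there is a database with 100 transactions and 102 items for which more than $4\cdot10^{11}$ transactions must be released. For a general family of sensitive itemsets, the exponents depend only on its number of minimal hitting sets.

The growth cannot be avoided by accepting a few side effects. Removing the better of the two sensitive items from all transactions loses at most a third of the non-sensitive frequent itemsets. We give databases on which, for every fixed $c<5/4$, no release with $c^n$ transactions that hides the pair has asymptotically fewer side effects. Thus the crudest of the three methods in [1], introduced there only as a warm-up, is optimal on these databases until the release is nearly large enough to be perfect.

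Section 2 discusses earlier work. Section 3 states the problem and proves the lower bound. Section 4 gives a matching construction and the trade-off, and Section 5 lists questions that remain open.

## 2 Related Work

The methods that followed [1] include the border-based heuristic of Sun and Yu [14] and the integer program of Menon, Sarkar and Mukherjee [9]. Gkoulalas-Divanis and Verykios [7] studied solutions without side effects. Stavropoulos, Verykios and Kagklis [13] used minimal hitting sets to describe the ideal outcome and to test whether deletions can reach it. These works search for a good modification of the given transactions. Our lower bounds concern the existence of a suitable database, however it is obtained.

The closest work is the database extension method of Gkoulalas-Divanis and Verykios [6]. It appends a short block of synthetic transactions, and relaxes its constraints when no ideal solution exists. Chen, Orlowska and Li [4] proposed to sanitize the mined itemsets and then build a database from them. This leads to inverse frequent itemset mining, which is NP-hard [10]. We know of no earlier superpolynomial lower bound on the size of the database that such methods must produce. Theorem 1 gives one that applies to both approaches whenever they avoid side effects.

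A database with a threshold can also be viewed as a threshold of conjunctions with nonnegative weights. Hiding a pair then amounts to conjoining one clause. Conjunctions of threshold functions were related to rational approximation by Beigel, Reingold and Spielman [2] and by Sherstov [12], and Bun and Juvekar [3] recently proved an exponential cost for conjunction in a class of depth-two threshold circuits. The idea that a conjunction forces a multiplicative gap comes from this line of work. Those results allow weights of both signs, and with signed weights a pair can be hidden in linear size by inclusion and exclusion. They therefore do not give our bounds. We also use two standard tools, symmetrization [11] and the random construction of coverings [5].

## 3 Releases and Exact Sanitization

In this section the size of a sanitization is defined, and it is bounded from below on an explicit database.

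### 3.1 The Problem

A database $D=(T_1,\dots,T_n)$ is a list of subsets of a finite set $J$ of items. The *support* of an itemset $Y\subseteq J$, possibly empty, is the number of transactions containing it. Given an integer threshold $1\le t\le n$, the itemset is *large* if its support is at least $t$, and *small* otherwise.

Let $B$ be a nonempty family of nonempty large itemsets, the *sensitive* ones, none of which contains another. Let $U$ be their union. A *hitting set* is a subset of $U$ that meets every member of $B$. Let $H_1,\dots,H_b$ be the minimal hitting sets. We assume $b\ge2$, which excludes only the case where all members of $B$ are single items. One sensitive itemset with $k$ items has $b=k$.

An itemset is *free* if it contains no member of $B$, or equivalently if it is disjoint from some $H_k$. Let $A$ be the family of large free itemsets.

A *release* is any database $D'$ together with any positive integer threshold $t'$. Its *size* $|D'|$ is its number of transactions, counted with multiplicity. It *hides* $B$ if every member of $B$ is small in it. It can have two kinds of *side effects*:

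- a member of $A$ is *lost* if it is small in the release;
- an itemset is a *ghost* if it is small in $D$ and large in the release.

A release is *exact* if it hides $B$ and has no side effects, that is, if its large itemsets are precisely the members of $A$.

**EXACT RELEASE:** Determine $N_B(n,t)$, the least number such that every database with $n$ transactions, in which the members of $B$ are large, has an exact release of at most that size.

*Note:* The operations in [1] only lower supports, so they never create ghosts. Once insertions are allowed, ghosts have to be counted. Otherwise the $b$ transactions $J\setminus H_k$ would be a solution for every source.

We use the notation

$$r=n-t,\qquad q=\lceil t/b\rceil,\qquad j=t-q+1,\qquad Q(i)=\binom ni\Big/\binom ti .$$

For $i\le t$, a uniformly random $t$-subset of $[n]=\{1,\dots,n\}$ contains a given $i$-subset with probability $1/Q(i)$. The function $Q$ is nondecreasing, and $Q(i)\ge(n/t)^i$.

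### 3.2 Exact Sanitization Can Require Exponential Size

Let $D_n$ be the database on the items $U\cup\{y_1,\dots,y_n\}$ in which $T_l$ contains every item except $y_l$. For $S\subseteq[n]$ put $Y_S=\{y_l:l\notin S\}$. For every $Z\subseteq U$, the itemset $Y_S\cup Z$ has support $|S|$.

Fix a release $(D',t')$ of $D_n$. For a released transaction $R$, let $M(R)=\{l:y_l\notin R\}$. The support of $Y_S\cup Z$ in the release is

$$\sigma(S,Z)=\#\{R\in D' : M(R)\subseteq S,\ Z\subseteq R\}.$$

Put $I_k=U\setminus H_k$. These are the maximal free subsets of $U$, so the union of two different ones is not free.

Suppose that $R$ contains exactly $c$ of the sets $I_k$, and put

$$f=\frac cb,\qquad g=\frac{c(c-1)}{b(b-1)}.$$

Let $p$ be the probability that $M(R)$ lies in a uniformly random $t$-subset of $[n]$. Let $p^-$ be the same probability for a $(t-1)$-subset. The *weight* of $R$ is

$$(r+1)fp-rp^- -g .$$

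**Proposition 1.** *In an exact release of $D_n$, the weights of the transactions sum to at least $r+1$.*

*Proof.* Exactness gives three families of inequalities:

1. $\sigma(S,I_k)\ge t'$ for $|S|=t$ and every $k$;
2. $\sigma(S,\emptyset)\le t'-1$ for $|S|=t-1$;
3. $\sigma([n],I_k\cup I_{k'})\le t'-1$ for $k\ne k'$.

Averaging each family gives $\sum_R fp\ge t'$, $\sum_R p^-\le t'-1$ and $\sum_R g\le t'-1$. The total weight is therefore at least $(r+1)t'-r(t'-1)-(t'-1)=r+1$. □

The new threshold has cancelled, and it remains to show that every transaction is light. As an example, take one sensitive pair, $t=2$ and $n\ge3$. A transaction with both sensitive items, or with neither, has weight at most 0. A transaction with just one of them has weight $1/n$ if $|M(R)|\in\{1,2\}$, and at most 0 otherwise. The total is at least $n-1$, so $n(n-1)$ transactions are needed.

**Theorem 1.** *For every $B$ with $b\ge2$ and all $1\le t\le n$, every exact release of $D_n$ has size at least*

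$$2(n-t+1)\,Q(j-1)\ \ge\ 2\,Q(j).$$

*Proof.* For integers $0\le z\le t$ define

$$v(z)=\frac{\binom{r+z}{r}}{\binom nr}=\frac1{Q(t-z)},\qquad G(z)=\frac zt\,v(z)=\frac{\binom{r+z}{r+1}}{\binom n{r+1}} .$$

We show that every transaction $R$ has weight at most $v(q)/2$. If $|M(R)|>t$, then $p=p^-=0$ and the weight is at most 0. Otherwise put $a=t-|M(R)|$. Then $p=v(a)$ and $p^-=v(a)\,a/t$.

The increments $G(z+1)-G(z)=(r+1)v(z)/t$ are nondecreasing. Hence, for every integer $0\le z\le t$,

$$G(z)\ \ge\ G(a)+(z-a)\frac{(r+1)v(a)}t\ =\ (r+1)\frac zt\,p-rp^- . \tag{1}$$

Partition $[t]$ into $b$ labelled parts, possibly empty, each of size at most $q$. Choose $c$ of the parts uniformly at random, and let $z$ be the size of their union. The mean of $z/t$ is $f$. By (1), the weight of $R$ is at most $\mathbb E\,G(z)-g$.

There are $\binom{r+z}{r+1}$ multisets of size $r+1$ over a set with $z$ elements. So $\mathbb E\,G(z)$ is the probability that an independent, uniformly random multiset of size $r+1$ over $[t]$ lies within the chosen parts. Let $\omega$ be the probability that this multiset lies within a single part. If the parts have sizes $z_1,\dots,z_b$, then

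$$\omega=\sum_k G(z_k)=\sum_k \frac{z_k}{t}\,v(z_k)\le v(q).$$

A multiset within one part is covered with probability $f$. A multiset that meets several parts is covered with probability at most $g$. Thus the weight of $R$ is at most

$$\omega f+(1-\omega)g-g=\omega\,\frac{c(b-c)}{b(b-1)}\le\frac{v(q)}2 .$$

Since $v(q)=1/Q(j-1)$, Proposition 1 gives $|D'|\ge2(r+1)Q(j-1)$. Finally, $Q(j)/Q(j-1)=(r+q)/q\le r+1$. □

For one pair, $n=100$ and $t=40$, the bound is $122\binom{100}{20}/\binom{40}{20}>4\cdot10^{11}$.

## 4 Intersection Approach

This section describes a construction that applies to every source and matches Theorem 1 within a polynomial factor. It is then compared with all other releases of similar size, including those that have side effects.

### 4.1 Preliminary Definitions

**Definition 4.1 (Safe itemset.)** Let $\pi$ be a probability distribution on hitting sets, and let $0\le\beta<1$. An itemset $Y$ is *$\beta$-safe* for $\pi$ if $\Pr_{H\sim\pi}[H\cap Y\ne\emptyset]\le\beta$.

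Safe itemsets are free. If $\pi$ is uniform on $H_1,\dots,H_b$, then every free itemset is $(1-1/b)$-safe.

**Definition 4.2 (Safe fraction.)** Let $\varphi$ be the number of free subsets of $U$. The *safe fraction* $\rho_B(\beta)$ is the maximum over $\pi$ of the number of $\beta$-safe subsets of $U$, divided by $\varphi$.

**Definition 4.3 (Growth rate.)** Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. For $0<s<1$ and $0\le\beta<1$, put

$$\gamma_s(\beta)=h(\beta s)-s\,h(\beta)=\int_0^{\beta s}\ln\frac{1-x}{s-x}\,dx .$$

The function $\gamma_s$ is continuous and strictly increasing, and $\gamma_s(0)=0$. By Stirling's formula, $Q(i)=e^{\gamma_s(\beta)n+o(n)}$ whenever $t/n\to s$ and $i/t\to\beta$.

### 4.2 The Sanitization Algorithm

Removing a random hitting set from every transaction can divide the support of a free itemset by $b$, while leaving the supports of other itemsets unchanged. To compensate, we first widen the gap at the threshold by intersecting source transactions. Figure 1 shows the procedure.

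```
1.  repeat L times
1a.   M = a uniformly random i-subset of [n]
1b.   H = a hitting set drawn from pi, independently
1c.   output the items common to all T_l with l in M,
      except those in H
```

Figure 1. Construction of the release.

Every output transaction is a subset of a source transaction, and every sensitive itemset receives support zero.

**Proposition 2.** *Let $1\le i\le t$, $0\le t_0<t$, $0\le\beta<1$ and $\delta>0$ satisfy*

$$\binom{t_0}i\Big/\binom ti\le1-\beta-\delta .$$

*For every source $D$ and every $\pi$, there is a release of size*

$$L=\left\lceil 8\delta^{-2}(n+|U|+1)\,Q(i)\right\rceil$$

*that hides $B$, keeps every large $\beta$-safe itemset large, and keeps every itemset of support at most $t_0$ small.*

*Proof.* Run the procedure. Put $\mu=L/Q(i)$, $\tau=(1-\beta-\delta/2)\mu$ and $t'=\lceil\tau\rceil$. We consider two kinds of counts.

For a $t$-set $S$ and a $\beta$-safe $Z\subseteq U$, count the rounds with $M\subseteq S$ and $H\cap Z=\emptyset$. This count is binomial, with mean between $(1-\beta)\mu$ and $\mu$.

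For a $t_0$-set $S_0$, count the rounds with $M\subseteq S_0$. This count is binomial, with mean at most $(1-\beta-\delta)\mu$.

By the Chernoff bounds [8, Theorem 2.1], a binomial variable with mean $\mu_0$ is at most $\mu_0-x$ with probability at most $\exp(-x^2/(2\mu_0))$. It is at least $\mu_0+x$ with probability at most $\exp(-x^2/(2\mu_0+2x/3))$. Take $x=\delta\mu/2$. A given count of the first kind is at most $\tau$, or a given count of the second kind is at least $\tau$, with probability at most

$$e^{-\delta^2\mu/8}\le e^{-(n+|U|+1)}.$$

There are at most $2^{n+|U|+1}$ counts. So in some outcome all counts of the first kind are at least $t'$, and all counts of the second kind are less than $t'$.

Fix such an outcome. If $Y$ is large and $\beta$-safe, let $S$ index $t$ source transactions that contain it, and let $Z=Y\cap U$. Every round counted for $(S,Z)$ outputs a superset of $Y$, so $Y$ stays large. If $Y$ has support at most $t_0$, choose $S_0$ to include the indices of all source transactions that contain it. Every round that outputs a superset of $Y$ is counted for $S_0$, so $Y$ stays small. □

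**Theorem 2.** *For every $B$ with $b\ge2$ and all $1\le t\le n$,*

$$2(n-t+1)Q(j-1)\ \le\ N_B(n,t)\ \le\ \min\left\{b\binom nj,\ \left\lceil8b^2t^2(n+|U|+1)Q(j)\right\rceil\right\}.$$

*Proof.* The lower bound is Theorem 1. Since $b(q-1)\le t-1$, we have

$$\binom{t-1}j\Big/\binom tj=\frac{q-1}t\le\frac1b-\frac1{bt}. \tag{2}$$

For the first upper bound, output one transaction as in line 1c for each $j$-set $M$ and each $H_k$, and take $t'=\binom tj$. Members of $A$ get support at least $t'$, and members of $B$ get support zero. Small itemsets get support at most $b\binom{t-1}j$, which is less than $t'$ by (2).

For the second, apply Proposition 2 with $\pi$ uniform on the minimal hitting sets, $i=j$, $t_0=t-1$, $\beta=1-1/b$ and $\delta=1/(bt)$. Its hypothesis is (2). □

**Corollary 1.** *Fix $B$ with $b\ge2$.*

1. *For fixed $t$, $N_B(n,t)=\Theta(n^{t+1-\lceil t/b\rceil})$. For one sensitive pair, $N_B(n,2)=n(n-1)$.*
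2. *For fixed $0<s<1$ and $t=\lceil sn\rceil$, $N_B(n,t)=e^{\gamma_s(1-1/b)n+o(n)}$.*
3. *Within a factor polynomial in $n$, $\max_t N_B(n,t)$ equals $(1+\xi)^n$, where $\xi=(b-1)b^{-b/(b-1)}$.*

*Proof.* Put $\beta=1-1/b$, so that $j=\lfloor\beta t\rfloor+1$. The first two statements follow directly from Theorem 2.

For the third, note that $\xi=e^{-h(\beta)/\beta}$. By Stirling's formula, $\binom tj$ is within a polynomial factor of $\xi^{-j}$. So $N_B(n,t)$ is within a polynomial factor of $\binom nj\xi^j$, which is a term of the binomial expansion of $(1+\xi)^n$. The largest term has index $n\xi/(1+\xi)+O(1)$. As $t$ varies, $j$ takes every value from 1 to $\lfloor\beta n\rfloor+1$. Since $\xi/(1+\xi)<\beta$, this range includes that index for large $n$. □

For a pair, $\xi=1/4$, and the largest term corresponds to $t=2n/5+O(1)$.

*Note:* Insisting on a prescribed relative threshold $0<s<1$ changes the size only by a factor depending on $s$. Appending an empty transaction lowers $t'-s|D'|$ by $s$. Appending the transaction $J$ and increasing $t'$ by one raises it by $1-s$. Neither step changes the large itemsets of an exact release. After $O_s(|D'|)$ steps we reach $0\le t'-s|D'|<1$, that is, $t'=\lceil s|D'|\rceil$.

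The cost falls if the owner accepts all ghosts that were nearly large in the source. For $0<\varepsilon<1$, call a release *$\varepsilon$-exact* if it hides $B$, loses nothing, and has only ghosts whose source support exceeds $(1-\varepsilon)t$.

**Corollary 2.** *Every source has an $\varepsilon$-exact release of size*

$$O\big(b^2(n+|U|)\big)\,(en/t)^{\lceil\ln(2b)/\varepsilon\rceil}.$$

*If $1/\varepsilon$ is an integer and $\varepsilon t$ is an integer dividing $n$, some source requires size at least $(n/t)^{1/(2\varepsilon)}$.*

*Proof.* Apply Proposition 2 with the same $\pi$ and $\beta$ as in Theorem 2, and with

$$t_0=\lfloor(1-\varepsilon)t\rfloor,\qquad i=\min\{t,\lceil\ln(2b)/\varepsilon\rceil\},\qquad \delta=1/(2b).$$

The ratio $\binom{t_0}i/\binom ti$ is zero if $i=t$, and is otherwise at most $(1-\varepsilon)^i\le1/(2b)$. Also $Q(i)\le(en/t)^i$.

For the lower bound, repeat each transaction of $D_{n/(\varepsilon t)}$ exactly $\varepsilon t$ times. No support lies strictly between $(1-\varepsilon)t$ and $t$. So an $\varepsilon$-exact release is an exact release of $D_{n/(\varepsilon t)}$ at threshold $1/\varepsilon$. Theorem 1 applies, with $j>1/(2\varepsilon)$. □

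### 4.3 Comparison Results

We now allow arbitrary side effects and count them. Let $D_n^*$ be obtained from $D_n$ by replacing each item $y_l$ with a group $J_l$ of $\lceil\log_2(n+1)\rceil$ items. Thus $T_l$ contains every item outside $J_l$. The next theorem shows that on $D_n^*$ the procedure of Figure 1 is asymptotically optimal at every exponential rate of growth.

**Theorem 3.** *Fix $B$ with $b\ge2$, $0<s<1$ and $0\le\beta<1$. Let the source be $D_n^*$, with $t=\lceil sn\rceil$ and $n\to\infty$.*

1. *There are releases of size $e^{\gamma_s(\beta)n+o(n)}$ that hide $B$, have no ghosts, and lose at most $(1-\rho_B(\beta))|A|$ itemsets.*
2. *Every release that hides $B$ and has at most $e^{\gamma_s(\beta)n+o(n)}$ distinct transactions either has at least $|A|$ ghosts or loses at least $(1-\rho_B(\beta)-o(1))|A|$ itemsets.*

The second part rests on a statement about $D_n$. For a release of $D_n$ and a $t$-set $S$, let

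$$K(S)=\{Z\subseteq U:\sigma(S,Z)\ge t'\}.$$

We show that, for most $S$, the release itself supplies a distribution for which all of $K(S)$ is safe.

**Proposition 3.** *For $0<\beta_1<\beta_2<1$ there is a constant $C=C(B,\beta_1,\beta_2)$ with the following property. Suppose that a release of $D_n$ hides $B$ and has at most $d$ distinct transactions. Let $\theta$ be the fraction of the $(t-1)$-sets $S'$ with $\sigma(S',\emptyset)\ge t'$. Then the average of $|K(S)|$ over all $t$-sets $S$ is at most*

$$\varphi\,\rho_B(\beta_2)+C\left(\theta+\frac1{r+1}+\frac d{Q(\lceil\beta_1t\rceil)}\right).$$

*Proof.* Put $u=|U|$, and choose $0<\eta<1/2$ so small that

$$\beta_1\le\beta_2(1-\eta)(1-2\eta u|B|). \tag{3}$$

For a $t$-set $S$ and $l\in S$, write $S-l$ for $S\setminus\{l\}$. Call the pair $(S,l)$ *bad* if $\sigma(S-l,\emptyset)\ge t'$, or if some $X\in B$ satisfies

$$\sigma(S,X)-\sigma(S-l,X)>\eta\,\big(t'-\sigma(S-l,X)\big). \tag{4}$$

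Fix $X\in B$ and a $(t-1)$-set $S'$. For the $r+1$ indices $l\notin S'$, the differences $\sigma(S'\cup\{l\},X)-\sigma(S',X)$ count disjoint sets of transactions. Their sum is at most $\sigma([n],X)-\sigma(S',X)$, which is less than $t'-\sigma(S',X)$ because $X$ is hidden. So at most $1/\eta$ of these indices satisfy (4). It follows that a uniformly random pair $(S,l)$ is bad with probability at most $\theta+|B|/(\eta(r+1))$.

Call $S$ *regular* if at most $\eta t$ of its pairs are bad, and $S$ contains no set $M(R)$ with $|M(R)|\ge\beta_1t$. By Markov's inequality and a union bound over the distinct transactions, the fraction of irregular sets is at most

$$\frac\theta\eta+\frac{|B|}{\eta^2(r+1)}+\frac d{Q(\lceil\beta_1t\rceil)} .$$

Since $|K(S)|\le2^u$ always holds, it suffices to prove $|K(S)|\le\varphi\rho_B(\beta_2)$ for regular $S$.

Fix a regular $S$ with $K(S)$ nonempty. Let $\mathcal T$ be the list of released transactions with $M(R)\subseteq S$, and put $w=|\mathcal T|-t'+1\ge1$. Each $Z\in K(S)$ is contained in all but at most $w-1$ members of $\mathcal T$. Let $V$ be the union of the sets in $K(S)$. Each item of $V$ is then missing from at most $w-1$ members of $\mathcal T$. Consequently, every $X\in B$ with $X\subseteq V$ satisfies

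$$t'-\sigma(S,X)\le t'-|\mathcal T|+u(w-1)\le uw. \tag{5}$$

Call $R\in\mathcal T$ *clean* if $R\cap V$ is free, and let $P$ be the number of clean transactions.

Take $l\in S$ such that $(S,l)$ is not bad. The number of members of $\mathcal T$ with $l\in M(R)$ is

$$\sigma(S,\emptyset)-\sigma(S-l,\emptyset)\ge|\mathcal T|-(t'-1)=w.$$

For $X\in B$ with $X\subseteq V$, let $\Delta$ be the number of these members that contain $X$. This is the left side of (4). Since (4) fails, (5) gives $\Delta\le\eta(uw+\Delta)$, and hence $\Delta\le2\eta uw$. Every transaction that is not clean contains such an $X$. So at least $(1-2\eta u|B|)w$ clean transactions have $l\in M(R)$.

Sum over the indices $l$ that are not bad. There are at least $(1-\eta)t$ of them, and each clean transaction is counted at most $\beta_1t$ times, because $S$ is regular. Therefore

$$(1-\eta)(1-2\eta u|B|)\,wt\le\beta_1tP.$$

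By (3), $P>0$ and $w\le\beta_2P$.

Now choose a clean transaction $R$ uniformly at random, and put $H=U\setminus(R\cap V)$. This is a hitting set, since $R\cap V$ is free. A set $Z\in K(S)$ lies in $V$, so it meets $H$ only if $Z\not\subseteq R$. That has probability at most $(w-1)/P\le\beta_2$. All members of $K(S)$ are thus $\beta_2$-safe for one distribution, and $|K(S)|\le\varphi\rho_B(\beta_2)$. □

*Proof of Theorem 3.* The members of $A$ are the sets $Y\cup Z$, where $Y\subseteq J_1\cup\dots\cup J_n$ is large and $Z\subseteq U$ is free. For the first part, apply Proposition 2 with a distribution attaining $\rho_B(\beta)$, and with $i=\lceil\beta t\rceil+1$, $t_0=t-1$ and $\delta=1/t$. Its hypothesis holds for large $n$, since $1-i/t\le1-\beta-1/t$.

For the second part, let $\nu\ge n$ be the number of nonempty subsets of a group. The support of $Y$ is the number of groups that it avoids. So the number of sets $Y$ with support $i$ is $m_i=\binom ni\nu^{n-i}$. Uniformly for $i\ge t-1$ we have $m_{i+1}/m_i=O(1/n)$. Hence

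$$|A|=(1+o(1))\,\varphi\, m_t,\qquad |A|=o(m_{t-1}). \tag{6}$$

For any family of subsets of $U$, consider the values of $\beta$ at which some $\pi$ makes the whole family $\beta$-safe. By compactness, these values form a closed subset of $[0,1)$. There are finitely many families, and $\rho_B$ is nondecreasing. We can therefore choose $\beta<\beta_1<\beta_2<1$ with $\rho_B(\beta_2)=\rho_B(\beta)$.

Take a release as in the statement, with fewer than $|A|$ ghosts. For each $l$, independently, choose a uniformly random nonempty $F_l\subseteq J_l$. Replace each released transaction $R$ by

$$(R\cap U)\cup\{y_l:F_l\subseteq R\},$$

and keep the threshold. The result is a release of $D_n$ that hides $B$ and has no more distinct transactions than before. In it, $\sigma(S,Z)$ equals the support of $Z\cup\bigcup_{l\notin S}F_l$ in the given release. When $S$ is a uniformly random $i$-set, $\bigcup_{l\notin S}F_l$ is uniform among the $m_i$ sets of support $i$.

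Apply Proposition 3 and average over the choice of the $F_l$. By (6), the mean of $\theta$ is at most $|A|/m_{t-1}=o(1)$. The other two error terms tend to zero, since $r\to\infty$ and $\gamma_s(\beta)<\gamma_s(\beta_1)$. Thus, of the $\varphi m_t$ members of $A$ with support exactly $t$, at most $(\rho_B(\beta)+o(1))\varphi m_t$ are large in the release. By (6), the number lost is at least $(1-\rho_B(\beta)-o(1))|A|$. □

**Corollary 3.** *Fix $B$ with $b\ge2$ and $0<s<1$. Let the source be $D_n^*$ with $t=\lceil sn\rceil$.*

1. *Removing a smallest hitting set from every transaction is optimal, to within $o(|A|)$ side effects, among all releases of size $e^{o(n)}$ that hide $B$.*
2. *Let $B$ be one pair, $s=2/5$, and $1\le c<5/4$. Every release of size at most $c^n$ that hides $B$ has at least $(1/3-o(1))|A|$ side effects.*

*Proof.* A 0-safe set avoids every hitting set in the support of $\pi$. So $\rho_B(0)$ is attained by concentrating $\pi$ on one smallest hitting set. Removing that set loses exactly $(1-\rho_B(0))|A|$ itemsets and creates no ghosts. Theorem 3 with $\beta=0$ gives the first statement.

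For a pair, $\varphi=3$. Every hitting set contains one of the two items, so they cannot both be $\beta$-safe when $\beta<1/2$. Hence $\rho_B(\beta)=2/3$ in that range. Since $\gamma_{2/5}(1/2)=\ln(5/4)$, some $\beta<1/2$ has $\gamma_{2/5}(\beta)\ge\ln c$, and Theorem 3 applies. □

The fraction $1/3$ cannot be increased by choosing another source. For either sensitive item, deleting it maps the members of $A$ that contain it injectively to those that contain neither item. So one of the two items occurs in at most a third of $A$.

*Note:* Recording repeated transactions with counters does not lower the exponential rate. For a hitting set $H$, at most one of the sets $I_k$ is disjoint from $H$. So all of them can be $\beta$-safe only if $b(1-\beta)\le1$, and $\rho_B(\beta)<1$ for $\beta<1-1/b$. By Theorem 3, exact releases of $D_n^*$ need $e^{\gamma_s(1-1/b)n-o(n)}$ distinct transactions.

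Table 1 lists the values given by Corollaries 1 and 3 for several sensitive families.

| Sensitive family | $b$ | Base $1+\xi$ of the worst-case exact size | Least side effects on $D_n^*$ at subexponential size, as a fraction of $\lvert A\rvert$ |
|---|---|---|---|
| one pair | 2 | 1.250 | 1/3 |
| one triple | 3 | 1.385 | 3/7 |
| two disjoint pairs | 4 | 1.472 | 5/9 |
| ten disjoint pairs | 1024 | 1.992 | $1-(2/3)^{10}$ |

Table 1. Asymptotic cost of hiding, with bases rounded to three decimals.

## 5 Concluding Remarks

The bounds of this paper are worst-case bounds, and they suggest two directions for further work.

The first is to identify natural sources that have small exact releases. Our hard databases are dense, and the sensitive items occur in all of their transactions. Theorem 2 bounds the cost for every source, but sparse or random sources may be much cheaper.

The second is to treat confidence. We have required only that the correct itemsets be large. Preserving their supports approximately, or preserving exactly the non-sensitive rules of high confidence, is a different requirement, and our construction does not meet it in general.

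It would also be useful to close the polynomial gap in Theorem 2, and to find the best constant in the exponent of Corollary 2.

## References

[1] M. Atallah, E. Bertino, A. Elmagarmid, M. Ibrahim, and V. Verykios. Disclosure Limitation of Sensitive Rules. In *Proceedings of the Workshop on Knowledge and Data Engineering Exchange*, pages 45–52, 1999.

[2] R. Beigel, N. Reingold, and D. Spielman. PP Is Closed under Intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[3] M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ Is Not Closed under Intersection. arXiv:2610.37634, 2026.

[4] X. Chen, M. Orlowska, and X. Li. A New Framework of Privacy Preserving Data Sharing. In *IEEE ICDM Workshop on Privacy and Security Aspects of Data Mining*, 2004.

[5] P. Erdős and J. Spencer. *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[6] A. Gkoulalas-Divanis and V. S. Verykios. Exact Knowledge Hiding through Database Extension. *IEEE Transactions on Knowledge and Data Engineering*, 21(5):699–713, 2009.

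[7] A. Gkoulalas-Divanis and V. S. Verykios. Hiding Sensitive Knowledge without Side Effects. *Knowledge and Information Systems*, 20(3):263–299, 2009.

[8] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[9] S. Menon, S. Sarkar, and S. Mukherjee. Maximizing Accuracy of Shared Databases when Concealing Sensitive Patterns. *Information Systems Research*, 16(3):256–270, 2005.

[10] T. Mielikäinen. On Inverse Frequent Set Mining. In *IEEE ICDM Workshop on Privacy Preserving Data Mining*, 2003.

[11] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[12] A. A. Sherstov. The Intersection of Two Halfspaces Has High Threshold Degree. arXiv:0910.1862, 2009.

[13] E. C. Stavropoulos, V. S. Verykios, and V. Kagklis. A Transversal Hypergraph Approach for the Frequent Itemset Hiding Problem. *Knowledge and Information Systems*, 47(3):625–645, 2016.

[14] X. Sun and P. S. Yu. Hiding Sensitive Frequent Itemsets by a Border-Based Approach. *Journal of Computing Science and Engineering*, 1(1):74–94, 2007.
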